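# Unpenalized Likelihood Functional Regression under Shape Constraints

Claude

*Autonomous unpublished manuscript*

**Abstract:** In the generalized functional linear model, can the roughness penalty on the $m$th derivative of the coefficient function be replaced by the knowledge that this derivative is nonnegative? We study this question under moment conditions, for covariance kernels whose reproducing kernel Hilbert space is a Sobolev space of order $r$ up to boundary conditions. If the predictor satisfies an explicit condition at the two endpoints, constrained maximum likelihood attains the minimax prediction rate $n^{-2(m+r)/[2(m+r)+1]}$ with no tuning parameter. If the condition fails and the predictor is Gaussian, the constrained model almost surely interpolates any responses. When there are no boundary conditions, we determine the order of the prediction error at every coefficient function of the given shape. In particular, at a spline of degree $m-1$ with at least one knot, the error has order $1/n$ if $m+r\ge3$ and order $(\log n)/n$ otherwise.

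*Key words and phrases:* Adaptation, generalized functional regression, maximum likelihood, minimax rate of convergence, Sacks-Ylvisaker conditions, shape constraint.

## 1. Introduction

Regression on a random curve is usually regularized by truncating a basis expansion, as in Müller and Stadtmüller (2005), or by penalizing the roughness of the coefficient function $\beta$, as in Yuan and Cai (2010). For exponential families, Du and Wang (2014) obtained the prediction rate $n^{-2(m+r)/[2(m+r)+1]}$ with the penalty $\lambda\int(\beta^{(m)})^2$. Here $r$ describes the smoothness of the predictor, and the right order of $\lambda$ depends on it. Without regularization the maximum likelihood estimator can fail to exist (Berrendero, Bueno-Larraz, and Cuevas (2023)).

The analysis of Du and Wang integrates by parts, so that the predictor is replaced by its $m$-fold integral and the unknown becomes $\beta^{(m)}$. This suggests a question. Suppose that we drop the penalty and require only $\beta^{(m)}\ge0$, so that $\beta$ is nonnegative, increasing or convex for $m=0,1,2$. Does plain maximum likelihood then work?

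Shape constraints in functional regression were studied by Ghosal et al. (2023), through a Bernstein polynomial sieve whose order must be tuned. In finite dimensions, Meinshausen (2013) and Slawski and Hein (2013) showed that sign constraints regularize least squares for suitable designs. Our endpoint condition is an analogue of their design conditions. Han and Ren (2022) studied the existence of cone constrained logistic estimators for finite-dimensional Gaussian designs. For ordinary isotonic and convex regression, adaptive risk bounds were given by Zhang (2002), Chatterjee, Guntuboyina, and Sen (2015), and Bellec (2018). Chatterjee (2014) characterized the error of constrained least squares implicitly, through Gaussian widths. We know of no rate theory for the untuned estimator in functional regression.

We prove two theorems. The first shows that, for Gaussian predictors in our class, there are only two possibilities, and the endpoints of the curve decide between them. Maximum likelihood is minimax for an Ornstein-Uhlenbeck predictor, whereas for Brownian motion the constrained model fits any data exactly. The positive half also covers non-Gaussian predictors when the variance function is bounded.

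The second theorem assumes that the endpoint values and derivatives of the predictor obey no linear relation. It gives matching upper and lower bounds on the error at every true coefficient function of the given shape, for every $m$. The bounds are explicit, and no logarithmic factor separates them.

Section 2 describes the model and Section 3 the estimator. Sections 4 and 5 state the results, and Section 6 discusses their limits. Proofs are in the Appendices.

## 2. The Model

Let $(Y_i,X_i)$, $i=1,\ldots,n$, be independent copies of $(Y,X)$, where $X$ is a centered process on $[0,1]$ with covariance $K$. Given $X$, the response has density
$$\exp\Big[\frac{y\,\theta_0(X)-b(\theta_0(X))}{\sigma^2}+c(y,\sigma)\Big],$$
where $\theta(X)=\alpha+\int_0^1X\beta$ for $\theta=(\alpha,\beta)$. The dispersion $\sigma^2$ need not be known. We measure prediction error by
$$\|\theta\|^2=E\,\theta(X)^2=\alpha^2+\|\beta\|_K^2 .$$

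For $m\ge1$, let $\mathcal C_m$ consist of the functions
$$\beta(t)=q(t)+(-1)^m\int\frac{(y-t)_+^{m-1}}{(m-1)!}\,d\mu(y),$$
where $q$ is a polynomial of degree less than $m$ and $\mu=\beta^{(m)}$ is a finite nonnegative measure on $(0,1)$. Thus $\mathcal C_1$ is the class of bounded increasing functions and $\mathcal C_2$ is the class of Lipschitz convex functions. Let $\mathcal C_0$ consist of the measures $\beta=\mu$ themselves. Writing $f^{(-m)}$ for the $m$-fold integral of $f$ from $0$, we have in all cases
$$\int f\beta=\int fq+(-1)^m\int f^{(-m)}\,d\mu. \tag{2.1}$$

Put $\Theta=\mathbb R\times\mathcal C_m$ and $\Theta(R)=\{\theta\in\Theta:\|\theta\|\le R\}$. We assume $\theta_0\in\Theta$ and write $\mu_0=\beta_0^{(m)}$.

Let $H(K)$ be the reproducing kernel Hilbert space of $K$. Let $W^r_{2,0}$ be the subspace of the Sobolev space $W_2^r$ in which all derivatives of order less than $r$ vanish at $0$ and $1$. We use the following assumptions.

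**A1.** The function $b$ is finite on $\mathbb R$, and $0<b''(x)\le Le^{L|x|}$ for some $L$.

**A2.** $W^r_{2,0}\subset H(K)\subset W_2^r$ for an integer $r\ge1$.

**A3.** For some $p>4$, $E|\int Xf|^p\le L^p\|f\|_K^p$ for all $f\in L_2$. If $b''$ is unbounded, $X$ is Gaussian.

A1 covers normal, logistic and Poisson regression. A2 is the property that Ritter, Wasilkowski, and Woźniakowski (1995) derive from their form of the Sacks-Ylvisaker conditions of order $r-1$. For bounded $b''$, A3 slightly strengthens the kurtosis assumption of Du and Wang. Under A2 and A3, $X$ has a version with $r-1$ continuous derivatives, which we use. Throughout,
$$s=m+r .$$

## 3. Estimation

Up to constants, the negative log likelihood is
$$L_n(\theta)=\sum_{i=1}^n\{b(\theta(X_i))-Y_i\theta(X_i)\}.$$
Its infimum over $\Theta$ need not be attained, because mass of $\mu$ can escape to the endpoints. We therefore call $\hat\theta\in\Theta$ a *maximum likelihood estimator* (MLE) if
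$$L_n(\hat\theta)\le\inf_\Theta L_n+1/n .$$
Our results hold simultaneously for all such $\hat\theta$. The estimator uses neither $r$, $K$, $\sigma$, nor any bound on the size of $\beta$.

The functions $X_i^{(-m)}$ are continuous, so by (2.1) the infimum is approached by measures on finite grids $\{t_j\}$. On a grid, one fits an ordinary generalized linear model in which the covariates $(-1)^mX_i^{(-m)}(t_j)$ have nonnegative coefficients. The grid is not a smoothing parameter and may be made as fine as one wishes.

## 4. Minimax Rate of Convergence

The endpoint condition is the following.

**(E)** Some $f\in H(K)$ satisfies $f(t)\ge t^{r-1}$ near $0$ and $(-1)^mf(t)\ge(1-t)^{r-1}$ near $1$.

Under A2, a function in $W_2^r$ lies in $H(K)$ exactly when its $2r$ endpoint derivatives lie in the range of the covariance matrix of $(X^{(j)}(0),X^{(j)}(1))_{j<r}$. Hence (E) depends only on this matrix. If the matrix is nonsingular, then $H(K)=W_2^r$ and (E) holds for every $m$. For $r=1$, (E) says that
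$$\operatorname{var}X(0)>0,\qquad \operatorname{var}X(1)>0,\qquad \operatorname{corr}(X(0),X(1))\ne(-1)^{m+1}.$$

**Theorem 1.** *Assume A1–A3.*

*(i) Suppose that (E) holds, and let $R,\epsilon>0$. There are $C$ and $n_0$ such that, for $n\ge n_0$ and $\theta_0\in\Theta(R)$, with probability at least $1-\epsilon$ an MLE exists and every MLE satisfies*
$$\|\hat\theta-\theta_0\|^2\le Cn^{-2s/(2s+1)} .$$
*This rate is minimax: for some $c>0$, with the infimum taken over all estimators,*
$$\liminf_{n\to\infty}\ \inf_{\tilde\theta}\ \sup_{\theta_0\in\Theta(R)}P\big(\|\tilde\theta-\theta_0\|^2\ge cn^{-2s/(2s+1)}\big)>0 .$$

*(ii) Suppose that (E) fails and $X$ is Gaussian. Then almost surely, for every $n$ and every $y\in\mathbb R^n$, the set*
$$\Big\{\beta\in\mathcal C_m:\int X_i\beta=y_i,\ i=1,\ldots,n\Big\}$$
*is dense in $\mathcal C_m$ for $\|\cdot\|_K$.*

In case (ii), normal responses are interpolated and binary responses are completely separated. The coefficient functions of MLEs come arbitrarily close to every member of $\mathcal C_m$.

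Stationary Ornstein-Uhlenbeck processes, and Matérn processes of smoothness $r-1/2$, have $H(K)=W_2^r$ and fall under (i). Brownian motion, its integrals and the Brownian bridge fall under (ii). If the series in the simulations of Du and Wang are left untruncated, their cosine process falls under (i) for logistic regression and their sine process falls under (ii). For a stationary Gaussian process on the circle with $r=1$, convexity regularizes the likelihood but monotonicity does not.

## 5. The Rate at Each Coefficient Function

Let $J\subset[0,1]$ be a closed interval of length $|J|\le1/5$. Let $\mathcal P(J)$ be the set of polynomials of degree $s-1$ that have leading coefficient $\pm1$, are nonnegative on $J$, and are divisible by $(t-e)^m$ if $J$ contains an endpoint $e\in\{0,1\}$. Define
$$M(J)=|J|^{1/2}\min_{P\in\mathcal P(J)}\int_JP\,d\mu_0 .$$
Moving each complex root of $P$ to the nearest point of $J$ does not increase $|P|$ on $J$ and creates no sign change there. The minimum is therefore attained by a polynomial with all its roots in $J$. It is also clear that
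$$M(J')\le(|J'|/|J|)^{1/2}M(J)\qquad\text{if }J'\subset J. \tag{5.1}$$

Consider the closed dyadic intervals $I\subset[0,1]$ with $|I|\le1/16$. Let $\tilde I$ be the concentric interval of three times the length, intersected with $[0,1]$. For $x\ge1$, call $I$ *active at $x$* if $M(\tilde I)>x^{-1/2}$, and put
$$D_x=1+\#\{I:\ I\text{ is active at }x\}.$$
The next theorem identifies $D_n$, up to constants, as the number of parameters that maximum likelihood effectively fits.

**Theorem 2.** *Assume A1, A3 and $H(K)=W_2^r$, and let $R,\epsilon>0$. There are $C$ and $n_0$ such that, for $n\ge n_0$ and $\theta_0\in\Theta(R)$, with probability at least $1-\epsilon$ an MLE exists and every MLE satisfies*
$$\frac{D_n}{Cn}\le\|\hat\theta-\theta_0\|^2\le\frac{CD_n}{n}.$$

Write $U_n\asymp_p a_n$ if $U_n/a_n$ and $a_n/U_n$ are both bounded in probability.

**Corollary 1.** *Under the assumptions of Theorem 2, fix $\theta_0\in\Theta$ and let $U_n=\|\hat\theta-\theta_0\|^2$.*

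*(a) If $\mu_0$ has a nonzero absolutely continuous part, then $U_n\asymp_p n^{-2s/(2s+1)}$. Otherwise $U_n=o_p(n^{-2s/(2s+1)})$.*

*(b) If $\mu_0$ consists of $k$ atoms, $1\le k<\infty$, then $U_n\asymp_p(\log n)/n$ for $s\le2$, and $U_n\asymp_p1/n$ for $s\ge3$. In the latter case $D_n\le Ck\{1+\log(1/(k\Delta))\}$, where $\Delta$ is the smallest gap among the atoms and the endpoints.*

*(c) If $\mu_0=0$, then $U_n\asymp_p1/n$. If $\mu_0$ has infinite support, then $nU_n\to\infty$ in probability.*

With an Ornstein-Uhlenbeck predictor, for example, the convex MLE estimates a piecewise linear convex function at the parametric rate without being told the number of knots. The monotone MLE of a nonconstant increasing step function loses exactly a factor $\log n$. That factor disappears for a differentiable Matérn predictor.

## 6. Discussion

We have assumed fully observed curves and a correctly specified shape. The failure in Theorem 1(ii) uses arbitrarily short neighborhoods of an endpoint, and so does not describe curves recorded on a fixed grid. We have proved it only for Gaussian predictors.

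The lower bound in Theorem 2 concerns the MLE and is not an information bound. When $H(K)$ has boundary conditions and (E) holds, our proof gives the upper bound $(D_n+\log n)/n$. We do not determine when the extra logarithm is needed.

## Appendices

Constants $c,C$ may depend on $m$, $R$, the response family and the law of $X$, but not on $n$ or $\theta_0\in\Theta(R)$. We write $H=H(K)$ and use $\|\cdot\|_{L^p}$ for moments of random variables.

By A2 and the closed graph theorem, $\|\cdot\|_H$ is equivalent to the $W_2^r$ norm on $H$. Also $\|\beta\|_K=\sup\{\int f\beta:\|f\|_H\le1\}$. Hence, if $\int f\beta=\int f^{(r)}F$ for all $f\in W_2^r$, then
$$c\|F\|_2\le\|\beta\|_K\le C\|F\|_2 , \tag{A.1}$$
where the first inequality requires that $H=W_2^r$ or that $F$ be orthogonal to polynomials of degree less than $r$. The same norm equivalence and A3 give $\|X^{(r-1)}(t)-X^{(r-1)}(t')\|_{L^p}\le C|t-t'|^{1/2}$. Kolmogorov's criterion then supplies the version of $X$ mentioned in Section 2.

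Let
$$\mathcal G=\{g\in W_2^s:\ g^{(m)}\in H,\ g^{(j)}(0)=g^{(j)}(1)=0\text{ for }j<m\},$$
which contains $W^s_{2,0}$. Applying (2.1) to $f=(-1)^mg^{(m)}$ gives, also for signed $\mu=\beta^{(m)}$,
$$\Big|\int g\,d\mu\Big|\le C\|g\|_{W_2^s}\|\beta\|_K,\qquad g\in\mathcal G. \tag{A.2}$$

Under (E), integrate the function in (E) $m$ times from each endpoint, join the two pieces by a positive function, and rescale. This gives $h_*\in\mathcal G$ with $h_*(t)\ge\{t(1-t)\}^{s-1}$. Consequently
$$\int\{t(1-t)\}^{s-1}d\mu_0\le\int h_*\,d\mu_0\le C\|\beta_0\|_K . \tag{A.3}$$

Put $\varepsilon=Y-b'(\theta_0(X))$ and $\omega=\sup_{|v|\le1}b''(\theta_0(X)+v)$. We have $\log E(e^{t\varepsilon}\mid X)\le\sigma^2t^2\omega/2$ for $|t|\le\sigma^{-2}$, so $E(|\varepsilon|^p\mid X)\le C(1+\omega)^{p/2}$. Either $\omega$ is bounded, or $X$ is Gaussian and $\omega$ has all moments. Thus every $v$ in the closed linear span of $1$ and the $X(t)$ satisfies
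$$\|v\|_{L^p}+\|\varepsilon v\|_{L^p}+\|\omega^{1/2}v\|_{L^p}\le C\|v\|_{L^2}. \tag{A.4}$$
The Paley-Zygmund and Chebyshev inequalities give $c_0,C_0>0$ with
$$P\big(|v|\ge\|v\|_{L^2}/2,\ |\theta_0(X)|\le C_0\big)\ge2c_0 . \tag{A.5}$$
In particular, $\|\varepsilon v\|_{L^2}\ge c\|v\|_{L^2}$.

Finally, let $Z(u)=n^{-1/2}\sum_i\varepsilon_iu(X_i)$ and $B(\eta,v)=b(\eta+v)-b(\eta)-b'(\eta)v\ge0$. Then
$$L_n(\theta_0+u)-L_n(\theta_0)=-\sqrt n\,Z(u)+\sum_{i=1}^nB(\theta_0(X_i),u(X_i)). \tag{A.6}$$

### A.1. Proof of Theorem 1

We use two lemmas, which are proved in Appendix B. Put $\bar D_x=D_x$ if $H=W_2^r$, and $\bar D_x=D_x+\log x$ otherwise.

**Lemma A.1.** Under (E), for $x,A\ge1$:

(a) $D_x\le Cx^{1/(2s+1)}$;

(b) $D_{A^2x}\le CA^{2/3}D_x$;

(c) $\sum_{I\text{ active at }x}1_{\tilde I}(t)/M(\tilde I)\le Cx^{1/2}$ for all $t$.

**Lemma A.2.** Under (E), for every $n$ and $x\ge2$ there is a random variable $T\ge0$ with $ET^2\le C\bar D_x$ such that
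$$Z(u)\le T\|u\|+C\bar D_xx^{-1/2}\qquad\text{for all }u\in\Theta-\theta_0 .$$
The same holds if the $\varepsilon_i$ are replaced by independent random signs.

**Upper bound.** We use the small-ball method of Mendelson (2015). For a fixed $A\ge1$ let $\delta=A(\bar D_n/n)^{1/2}$, which tends to zero uniformly in $\theta_0$ by Lemma A.1(a). Let $S=\{u\in\Theta-\theta_0:\|u\|=\delta\}$ and
$$\phi_u(X)=\min\{1,(4|u(X)|/\delta-1)_+\}\,1\{|\theta_0(X)|\le C_0\}.$$
For $\delta\le1$ we have $B(\theta_0(X),u(X))\ge c\delta^2\phi_u(X)$. By (A.5), $E\phi_u\ge2c_0$ on $S$.

Symmetrization, the contraction inequality without absolute values, and Lemma A.2 with $x=n$ give
$$E\sup_{u\in S}\Big\{E\phi_u-\frac1n\sum_i\phi_u(X_i)\Big\}\le\frac{C}{\delta\sqrt n}\Big(\delta\bar D_n^{1/2}+\frac{\bar D_n}{\sqrt n}\Big)\le C\Big(\frac{\bar D_n}{n}\Big)^{1/2}.$$
So, with probability tending to one, (A.6) and Lemma A.2 imply
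$$\inf_{u\in S}L_n(\theta_0+u)-L_n(\theta_0)\ge(cA^2-AT\bar D_n^{-1/2}-C)\bar D_n .$$
For $A$ and then $n$ large enough, the left side exceeds $1$ with probability at least $1-\epsilon$.

On this event, convexity gives $L_n(\theta)>L_n(\theta_0)+1$ for all $\theta\in\Theta$ with $\|\theta-\theta_0\|\ge\delta$. For the remaining $\theta\in\Theta$, $L_n$ is bounded below by (A.6) and Lemma A.2. Hence MLEs exist, and all of them satisfy
$$\|\hat\theta-\theta_0\|^2\le A^2\bar D_n/n . \tag{A.7}$$
Lemma A.1(a) now gives the stated rate.

**Minimax lower bound.** Take a nonzero $\psi\in C_c^\infty(0,1)$ that is orthogonal to polynomials of degree less than $r$ and has $|\psi^{(s)}|\le1$. For $N=\lceil n^{1/(2s+1)}\rceil$ and $\tau\in\{0,1\}^N$, put
$$F_\tau(t)=N^{-s}\sum_{j=1}^N\tau_j\psi(Nt-j+1),\qquad \beta_\tau(t)=\kappa\{t^m/m!+F_\tau^{(r)}(t)\}.$$
Then $(0,\beta_\tau)\in\Theta(R)$ for small $\kappa$. By (A.1) and the Varshamov-Gilbert bound, at least $2^{N/8}$ of these functions have pairwise squared distances at least $c\kappa^2N^{-2s}$. By A1 and A3, their Kullback-Leibler divergences are at most $Cn\|\beta_\tau-\beta_{\tau'}\|_K^2\le C\kappa^2N$. For small $\kappa$, Fano's inequality proves the claim.

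**Part (ii).** Suppose that, for each endpoint, some nonnegative $h\in\mathcal G$ has a nonzero derivative of order less than $s$ there. The sum of the two functions has this property at both endpoints, and a multiple of its $m$th derivative satisfies (E). Since (E) fails, we may therefore assume, after a reflection if necessary, that every nonnegative $h\in\mathcal G$ has $h^{(j)}(0)=0$ for all $j<s$.

Let $\mathbb H$ be the closed linear span of the $X(t)$ in $L^2(P)$, and let $\mathcal T\subset\mathbb H$ be the closure of $\{\int X\beta:\beta\in\mathcal C_m\}$. For $0<t<1/2$ put
$$\xi_t=(-1)^m\Big\{X^{(-m)}(t)-\sum_{j<r}X^{(j)}(0)\frac{t^{m+j}}{(m+j)!}\Big\}.$$
The map $v\mapsto f=E\{vX(\cdot)\}$ is an isometry from $\mathbb H$ onto $H$. If $v$ lies in the dual cone of $\mathcal T$, then (2.1) shows that $h=(-1)^mf^{(-m)}$ is a nonnegative element of $\mathcal G$. Its derivatives vanish at $0$, so $E(v\xi_t)=h(t)\ge0$. By the bipolar theorem, $\xi_t\in\mathcal T$.

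For each fixed $v\in\mathbb H$, Taylor's formula gives
$$|E(v\xi_t)|=\Big|\int_0^t\frac{(t-y)^{s-1}}{(s-1)!}f^{(r)}(y)\,dy\Big|=o(t^{s-1/2})\qquad(t\to0).$$
Now take $f$ to be the $m$th derivative of a smooth bump on $(0,2t)$ that equals $1$ at $t$. This shows $\|\xi_t\|_{L^2}\ge ct^{s-1/2}$. Thus the unit vectors $\xi_t/\|\xi_t\|_{L^2}$ converge weakly to zero. Gram-Schmidt orthogonalization along a subsequence gives orthonormal $e_k\in\mathbb H$ and $\beta_k\in\mathcal C_m$ with $\|\int X\beta_k-e_k\|_{L^2}\le2^{-k}$.

Because $X$ is Gaussian, the vectors $(\int X_i\beta_k)_{i\le n}$ differ from independent standard normal vectors by a sequence that tends to zero almost surely. They are therefore dense in $\mathbb R^n$, and their convex hull is all of $\mathbb R^n$. So every vector in $\mathbb R^n$ equals $(\int X_i\gamma)_{i\le n}$ for some $\gamma\in\mathcal C_m$ with $\|\gamma\|_K\le2$. Given $\beta\in\mathcal C_m$ and $\delta>0$, choose such a $\gamma$ for the vector with entries $\delta^{-1}(y_i-\int X_i\beta)$. Then $\beta+\delta\gamma$ interpolates $y$ and is within $2\delta$ of $\beta$. ∎

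### A.2. Proof of Theorem 2

The upper bound is (A.7). The lower bound uses perturbations that remove only mass which $\mu_0$ possesses.

**Lemma A.3.** Suppose that $M(J)>0$. There are $u_J\in\mathcal C_m-\mathcal C_m$, an interval $J^*\supset J$ of length $2|J|$, and a function $F_J$ such that
$$\int fu_J=\int f^{(r)}F_J\quad(f\in W_2^r),\qquad |F_J|\le|J|^{-1/2}1_{J^*},\qquad\|F_J\|_2\ge c,$$
and $u_J^{(m)}\ge-CM(J)^{-1}1_J\,\mu_0$ as measures.

Let $\Lambda=L_n(\theta_0)-\inf_\Theta L_n$. We first show that, for some $c_\epsilon>0$ and all large $n$,
$$P(\Lambda\ge c_\epsilon D_n)\ge1-\epsilon. \tag{A.8}$$

Let $I_1,\ldots,I_N$ be the intervals that are active at $n$ and have an inactive half, and choose such a half $E_j\subset I_j$. By (5.1) and Lemma A.1(a), the active intervals are the internal nodes of a finite binary forest. Hence the $E_j$ have disjoint interiors and $(D_n-1)/2\le N\le Cn^{1/3}$.

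Apply Lemma A.3 to $J_j=\tilde I_j$ to obtain $u_j$ and $F_j$, and regard $u_j$ as a parameter with zero intercept. For $\varphi\in L_2$ with Hardy-Littlewood maximal function $\varphi^*$,
$$\sum_j\Big(\int F_j\varphi\Big)^2\le C\sum_j\int_{E_j}(\varphi^*)^2\le C\|\varphi\|_2^2 .$$
By duality and (A.1),
$$\|u_j\|\ge c,\qquad\Big\|\sum_ja_ju_j\Big\|^2\le C\sum_ja_j^2\quad(a\in\mathbb R^N). \tag{A.9}$$

Let $\mathbf u_i=(u_j(X_i))_{j\le N}$, and define
$$\hat\Sigma_1=\frac1n\sum_i\varepsilon_i^2\mathbf u_i\mathbf u_i^T,\qquad\hat\Sigma_2=\frac1n\sum_i\omega_i\mathbf u_i\mathbf u_i^T .$$
By (A.4) and (A.9), their means have bounded operator norm and each entry has variance at most $C/n$. Thus $E\|\hat\Sigma_l\|_{\rm op}\le C+CN/\sqrt n\le C$ for $l=1,2$.

Put $G=\sum_jZ(u_j)_+$. Each $Z(u_j)$ has mean zero, variance at least $c$ and bounded fourth moment, so $EG\ge cN$. Moreover, $G$ is a convex function of $(Z(u_j))_j$ with a subgradient in $\{0,1\}^N$. The Efron-Stein inequality therefore gives
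$$\operatorname{var}G\le4N\,E\|\hat\Sigma_1\|_{\rm op}\le CN.$$
Hence $G\ge cN/2$ with probability at least $1-C/N$.

Now let
$$u=\kappa n^{-1/2}\sum_{j:\,Z(u_j)>0}u_j .$$
By Lemmas A.3 and A.1(c), $u^{(m)}\ge-C\kappa\mu_0$. So $\theta_0+u\in\Theta$ for small $\kappa$.

If $X$ is Gaussian, then $E\max_i|u(X_i)|\le CN(\log n/n)^{1/2}\to0$. On the event $\max_i|u(X_i)|\le1$, (A.6) gives
$$\Lambda\ge\kappa G-\tfrac12\kappa^2N\|\hat\Sigma_2\|_{\rm op}.$$
If $b''$ is bounded, this inequality always holds once $\omega_i$ is replaced by $\sup b''$. Choosing $\kappa$ small in terms of $\epsilon$ proves (A.8) whenever $D_n$ exceeds a large constant depending on $\epsilon$.

For smaller $D_n$, shift only the intercept, by $\pm\kappa n^{-1/2}$. This gives
$$\Lambda\ge\kappa\Big|n^{-1/2}\sum_i\varepsilon_i\Big|-\frac{\kappa^2}{2n}\sum_i\omega_i,$$
and (A.8) follows from the Berry-Esseen and Markov inequalities.

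To pass from $\Lambda$ to the error, apply Lemma A.2 at the finer resolution $x=A^2n$. By (A.6) and Lemma A.1(b), every MLE satisfies
$$\Lambda-\frac1n\le\sqrt n\,Z(\hat\theta-\theta_0)\le\sqrt n\,T\|\hat\theta-\theta_0\|+CA^{-1/3}D_n,$$
where $ET^2\le CA^{2/3}D_n$. Fix $A$ with $CA^{-1/3}\le c_\epsilon/4$. On the event in (A.8), for large $n$, we get $\sqrt n\,T\|\hat\theta-\theta_0\|\ge c_\epsilon D_n/2$. Markov's inequality for $T^2$ finishes the proof, after $\epsilon$ is replaced by $\epsilon/3$ throughout. ∎

### A.3. Proof of Corollary 1

Let $N_j$ be the number of intervals of length $2^{-j}$ that are active at $n$. We use the bound $M(J)\le|J|^{s-1/2}\mu_0(J)$ and inequality (B.1) below.

(a) Suppose that $\mu_0$ dominates a positive multiple of Lebesgue measure on a set $S$ of positive measure. At each level, a fixed proportion of the intervals have $|S\cap I|\ge c|I|$. Any $P\in\mathcal P(\tilde I)$ is at least $(\delta|I|)^{s-1}$ at points of $I$ farther than $\delta|I|$ from its roots. Taking $\delta$ small gives $M(\tilde I)\ge c|I|^{s+1/2}$ for these intervals, so $D_n\ge cn^{1/(2s+1)}$.

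Now let $\mu_0$ be singular. By (B.1), the levels with $|j-(2s+1)^{-1}\log_2n|>l$ contribute at most $C2^{-l/(2s)}n^{1/(2s+1)}$ to $D_n$. At the other levels, an active interval has $\mu_0(\tilde I)\ge c_l|I|$. The derivative of $\mu_0$ is zero almost everywhere, so the proportion of such intervals tends to zero. Let $n\to\infty$ and then $l\to\infty$.

(b) We have $N_j\le\min(2^j,4k)$, and $N_j=0$ for $2^j>Cn$ by (B.1). If $s\le2$ and a short interval $I$ contains an atom $z$, then $P(z)\ge|I|^{s-1}$ for all $P\in\mathcal P(\tilde I)$. Thus $M(\tilde I)\ge\mu_0(\{z\})|I|^{s-1/2}$, and $D_n\asymp\log n$.

If $s\ge3$, $|\tilde I|<\Delta$ and $\tilde I$ contains an atom $z$, the polynomial $(t-z)^2(t-\min\tilde I)^{s-3}$ shows that $M(\tilde I)=0$. Summing $\min(2^j,4k)$ over $2^j\le3/\Delta$ gives the stated bound.

(c) If $\mu_0=0$, then $D_n=1$. If the support is infinite, every level has an interval with $M(\tilde I)>0$, so $D_n\to\infty$. ∎

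### B. Proofs of Lemmas

**Proof of Lemma A.1.** (a) Let $d\nu=\{t(1-t)\}^{s-1}d\mu_0$. Suppose that $I$ is the $k$th interval of length $2^{-j}$, counted from the nearer endpoint. The polynomial $(t-\min\tilde I)^{s-1}$, or its mirror image, gives
$$M(\tilde I)\le C2^{-j/2}k^{1-s}\nu(\tilde I).$$
Let $N_j$ intervals of this length be active at $x$. Summing over them and using (A.3), we get $cN_j^s\le\sum k^{s-1}\le C(x2^{-j})^{1/2}$. Hence
$$N_j\le\min\{2^j,\ C(x2^{-j})^{1/(2s)}\}. \tag{B.1}$$
Summing over $j$ proves (a).

(b) Call the maximal intervals that are inactive at $x$ the *leaves*. They partition $[0,1]$, and there are $D_x+15$ of them. For a leaf $I$, the polynomial that attains $M(\tilde I)$ is admissible for every $\tilde I'$ with $I'\subset I$. So the values $M(\tilde I')$, over the dyadic $I'\subset I$ of length $2^{-j}|I|$, add up to at most $C2^{-j/2}x^{-1/2}$. At most $\min(2^j,CA2^{-j/2})$ of these intervals are active at $A^2x$. The sum over $j$ is at most $CA^{2/3}$.

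(c) We use the three-lattice device (see Lerner and Nazarov (2019)). Sort the tripled intervals $2^{-j}[k,k+3]$ by the value of $(-1)^jk$ modulo $3$. Each class forms a nested sequence of partitions of the line. Hence the $\tilde I$ that contain $t$ fall into at most six chains under inclusion. By (5.1), the values $M(\tilde I)$ of the active members of a chain are bounded below by a geometric sequence that starts at $cx^{-1/2}$ and has ratio $\sqrt2$. This proves (c). ∎

**Proof of Lemma A.2.** We majorize the integrated score by a smooth function that stays close to it where $\mu_0$ has mass. Majorants of integrated noise are familiar from Groeneboom, Jongbloed, and Wellner (2001). Step 2 is an elementary counterpart of the tube estimates of Lifshits and Setterqvist (2015) for Brownian motion. The proof for random signs is identical to the one below.

*Step 1: reduction.* Let $\zeta=n^{-1/2}\sum_i\varepsilon_iX_i$. Let $\ell(f)$ be the vector formed by $f^{(j)}(0)$ and $f^{(j)}(1)$ for $j<r$, and by $\int t^jf(t)\,dt$ for $j<m$. Let $\Sigma$ be the covariance matrix of $\ell(X)$, with pseudoinverse $\Sigma^+$, and put
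$$f_0(t)=\operatorname{cov}(X(t),\ell(X))\,\Sigma^+\ell(\zeta),\qquad V=(-1)^m(\zeta-f_0)^{(-m)} .$$
Then $f_0\in H$ and $\ell(f_0)=\ell(\zeta)$ almost surely. So $V\in C^{s-1}$, and its derivatives of order less than $s$ vanish at both endpoints. By (A.4) and the Marcinkiewicz-Zygmund inequality,
$$E\|f_0\|_H^p\le C,\qquad\|V^{(s-1)}(t)-V^{(s-1)}(t')\|_{L^p}\le C|t-t'|^{1/2}. \tag{B.2}$$

It suffices to find a random $g\in\mathcal G$ with
$$g\ge V,\qquad E\|g\|^2_{W_2^s}\le C\bar D_x,\qquad\int(g-V)\,d\mu_0\le C\bar D_xx^{-1/2}. \tag{B.3}$$
Indeed, by (2.1) and $\mu\ge0$,
$$\int(\zeta-f_0)(\beta-\beta_0)=\int V\,d(\mu-\mu_0)\le\int g\,d(\mu-\mu_0)+\int(g-V)\,d\mu_0 .$$
By (A.2), the lemma then holds with $T=|n^{-1/2}\sum_i\varepsilon_i|+\|f_0\|_H+C\|g\|_{W_2^s}$.

*Step 2: one interval.* Fix $J$, and fix $P\in\mathcal P(J)$ with all its roots in $J$. Rescale $|J|^{-1/2}V^{(s-1)}$ from $J$ to $[0,1]$. Expand it as its linear interpolant plus a series in the integrated Haar functions. By (B.2), the $2^j$ coefficients $z_{jk}$ at level $j$ satisfy $E|z_{jk}|^p\le C$.

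Since $p>4$, we can choose $\gamma$ with $1/(p-2)<\gamma<1/2$. Let $\tau_j=c2^{\gamma j}$, where $\sum_j\tau_j2^{-j/2}\le1$, and discard the terms with $|z_{jk}|\le\tau_j$. This changes the function by at most $1$ uniformly. The derivative of what remains has expected squared norm at most $C+C\sum_j2^j\tau_j^{2-p}<\infty$.

Scaling back and integrating $s-1$ times gives $G_J\in W_2^s(J)$ with
$$|(G_J-V)^{(s-1)}|\le|J|^{1/2},\qquad E\int_J(G_J^{(s)})^2\le C .$$
Choose the $s-1$ constants of integration so that $G_J-V$ vanishes at the roots of $P$, counted with multiplicity. The Hermite remainder formula gives $|G_J-V|\le|J|^{1/2}P$ on $J$, and Rolle's theorem bounds the intermediate derivatives. Hence $g_J=G_J+|J|^{1/2}P$ has $g_J^{(s)}=G_J^{(s)}$ and satisfies, on $J$,
$$0\le g_J-V\le2|J|^{1/2}P,\qquad|(g_J-V)^{(j)}|\le C|J|^{s-j-1/2}\quad(j<s). \tag{B.4}$$

*Step 3: gluing.* Adjacent leaves differ in length by a factor of at most $2$. Otherwise the active parent $I'$ of the shorter leaf would have $\tilde I'\subset\tilde I$, where $I$ is the longer leaf, and $I$ would be active by (5.1). So there is a smooth partition of unity $\{\chi_I\}$ on $[0,1]$, indexed by the leaves, with bounded overlap, $\operatorname{supp}\chi_I\subset\tilde I$ and $|\chi_I^{(j)}|\le C|I|^{-j}$ for $j\le s$.

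Apply Step 2 on each $\tilde I$ with the polynomial that attains $M(\tilde I)$, and put $g=\sum_I\chi_Ig_{\tilde I}$. Then $g\ge V$ and
$$\int(g-V)\,d\mu_0\le2\sum_IM(\tilde I)\le CD_xx^{-1/2}.$$
Because the derivatives of $\sum_I\chi_I$ vanish,
$$g^{(s)}=\sum_I\Big\{\chi_Ig_{\tilde I}^{(s)}+\sum_{j<s}\binom sj\chi_I^{(s-j)}(g_{\tilde I}-V)^{(j)}\Big\}.$$
By (B.4), each leaf contributes at most $C$ to $E\|g^{(s)}\|_2^2$. Also $|g-V|\le C$, so $E\|g\|^2_{W_2^s}\le CD_x$. Finally, (B.4) shows that $g$ vanishes to order $m$ at both endpoints. If $H=W_2^r$, then $g\in\mathcal G$ and (B.3) is proved.

*Step 4: boundary conditions.* If $H\ne W_2^r$, also declare active every $I$ with $|I|>1/x$ for which $\tilde I$ contains $0$ or $1$. This adds $O(\log x)$ intervals and leaves the comparison of adjacent leaves valid. On leaves with $0\in\tilde I$ use $P=t^{s-1}$, and on leaves with $1\in\tilde I$ use $P=(1-t)^{s-1}$. These leaves have length at most $1/x$. By (A.3), together they contribute at most $Cx^{-1/2}$ to $\int(g-V)\,d\mu_0$.

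By (B.4), the Taylor polynomials of $g$ of degree $s-1$ at the endpoints are now $d_0t^{s-1}$ and $d_1(1-t)^{s-1}$, with $0\le d_0,d_1\le C_1x^{-1/2}$. Replace $g$ by
$$g-\{t(1-t)\}^{s-1}\{d_0(1-t)+d_1t\}+C_1x^{-1/2}h_* .$$
The first two terms together lie in $W^s_{2,0}$, so the new function lies in $\mathcal G$. It is at least $g$, and by (A.3) it satisfies (B.3). ∎

**Proof of Lemma A.3.** We average divided differences whose negative weights sit at points drawn from $\mu_0$. The sampling density is the squared Vandermonde determinant, as in Heine's formula for orthogonal polynomials.

By reflection, assume that the midpoint of $J$ is at most $1/2$. Let $e=\min J$ and $y_*=\max J+|J|<1$. Put $a_0=m$ if $e=0$, and $a_0=0$ otherwise. Choose $a\in\{a_0,a_0+1\}$ and $k\ge1$ with $a+2k=s+1$. Define
$$d\nu=(t-e)^a1_J\,d\mu_0,\qquad \Gamma_k=\int\prod_{i<j\le k}(z_i-z_j)^2\,d\nu^{\otimes k}(z),\qquad\Gamma_0=1 .$$
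For every real monic polynomial $q$ of degree $k-1$ we have $(t-e)^aq^2\in\mathcal P(J)$, so $\int q^2d\nu\ge|J|^{-1/2}M(J)$. In particular, $\nu$ has at least $k$ support points. Integrating over one variable first gives
$$\Gamma_k\ge|J|^{-1/2}M(J)\,\Gamma_{k-1}>0. \tag{B.5}$$

Draw $z_1,\ldots,z_k$ with density $\Gamma_k^{-1}\prod_{i<j}(z_i-z_j)^2$ relative to $\nu^{\otimes k}$. Form the divided difference of order $s$ on the following $s+1$ nodes:

- the $k$ points $z_j$, and the $k-1$ midpoints between neighboring ones;
- the point $y_*$;
- the point $0$, with multiplicity $a_0$;
- the midpoint of $e$ and $\min_jz_j$, if $a=a_0+1$.

Each nonzero node $y$ is simple, lies in $(0,1)$, and has weight $w_y=1/\prod_{y'\ne y}(y-y')$, where the product counts multiplicities. The signs of these weights alternate and $w_{y_*}>0$, so the negative ones are exactly those at the $z_j$.

The distance from $z_j$ to a midpoint is at least half its distance to the farther of the two points that define that midpoint. Also $y_*-z_j\ge|J|$. Therefore
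$$|w_{z_j}|\le\frac{2^s}{|J|\,(z_j-e)^a\prod_{i\ne j}(z_j-z_i)^2}.$$
The product in the denominator cancels against the sampling density. By (B.5),
$$E\sum_j|w_{z_j}|\,\delta_{z_j}\le\frac{2^sk\,\Gamma_{k-1}}{|J|\,\Gamma_k}\,1_J\,\mu_0\le\frac{C}{|J|^{1/2}M(J)}\,1_J\,\mu_0 .$$

The weight at a midpoint is at most $2^s$ times the absolute weight at an adjacent $z_j$, and $w_{y_*}\le|J|^{-s}$. So $|J|^{1/2}E\sum_{y\ne0}w_y\delta_y$ is a finite signed measure on $(0,1)$ with the required lower bound. Let $u_J$ correspond to this measure in (2.1), with zero polynomial part.

The derivatives of $f^{(-m)}$ of order less than $m$ vanish at $0$, so the nodes at $0$ contribute nothing to its divided difference. The B-spline representation of divided differences (de Boor (2001)) gives
$$\sum_{y\ne0}w_yf^{(-m)}(y)=\int f^{(r)}S_z .$$
Here $S_z\ge0$ is supported in $J^*=[e,y_*]$ and has integral $1/s!$. It is bounded by the reciprocal of the range of the nodes, and hence by $1/|J|$. The function $F_J=(-1)^m|J|^{1/2}E\,S_z$ has all the stated properties, the lower bound on its norm following from the Cauchy-Schwarz inequality. ∎

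## References

Bellec, P. C. (2018). Sharp oracle inequalities for least squares estimators in shape restricted regression. *Ann. Statist.* **46**, 745-780.

Berrendero, J. R., Bueno-Larraz, B. and Cuevas, A. (2023). On functional logistic regression: some conceptual issues. *TEST* **32**, 321-349.

Chatterjee, S. (2014). A new perspective on least squares under convex constraint. *Ann. Statist.* **42**, 2340-2381.

Chatterjee, S., Guntuboyina, A. and Sen, B. (2015). On risk bounds in isotonic and other shape restricted regression problems. *Ann. Statist.* **43**, 1774-1800.

de Boor, C. (2001). *A Practical Guide to Splines*. Revised edition. Springer, New York.

Du, P. and Wang, X. (2014). Penalized likelihood functional regression. *Statist. Sinica* **24**, 1017-1041.

Ghosal, R., Ghosh, S., Urbanek, J., Schrack, J. A. and Zipunnikov, V. (2023). Shape-constrained estimation in functional regression with Bernstein polynomials. *Comput. Statist. Data Anal.* **178**, 107614.

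Groeneboom, P., Jongbloed, G. and Wellner, J. A. (2001). A canonical process for estimation of convex functions: the "invelope" of integrated Brownian motion $+t^4$. *Ann. Statist.* **29**, 1620-1652.

Han, Q. and Ren, H. (2022). Gaussian random projections of convex cones: approximate kinematic formulae and applications. arXiv preprint.

Lerner, A. K. and Nazarov, F. (2019). Intuitive dyadic calculus: the basics. *Expo. Math.* **37**, 225-265.

Lifshits, M. and Setterqvist, E. (2015). Energy of taut strings accompanying Wiener process. *Stochastic Process. Appl.* **125**, 401-427.

Meinshausen, N. (2013). Sign-constrained least squares estimation for high-dimensional regression. *Electron. J. Statist.* **7**, 1607-1631.

Mendelson, S. (2015). Learning without concentration. *J. ACM* **62**, Article 21.

Müller, H.-G. and Stadtmüller, U. (2005). Generalized functional linear models. *Ann. Statist.* **33**, 774-805.

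Ritter, K., Wasilkowski, G. W. and Woźniakowski, H. (1995). Multivariate integration and approximation for random fields satisfying Sacks-Ylvisaker conditions. *Ann. Appl. Probab.* **5**, 518-540.

Slawski, M. and Hein, M. (2013). Non-negative least squares for high-dimensional linear models: consistency and sparse recovery without regularization. *Electron. J. Statist.* **7**, 3004-3056.

Yuan, M. and Cai, T. T. (2010). A reproducing kernel Hilbert space approach to functional linear regression. *Ann. Statist.* **38**, 3412-3444.

Zhang, C.-H. (2002). Risk bounds in isotonic regression. *Ann. Statist.* **30**, 528-555.
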